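\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\ar{\leftarrow}
\def\no{\mathit{not}\ }
\def\Fr{\mathrm{Fr}}
\def\Sig{\Sigma_2^{\mathsf P}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf On Skeletons of Disjunctive Logic Programs:\\
A Decidable Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using elementary loops, Gebser, Lee, and Lierler identified a class of
disjunctive programs that are no harder than nondisjunctive ones. Their
condition, like head-cycle-freeness, inspects only heads and positive bodies.
In this article, we classify function-free programs with variables by this
information. A \emph{skeleton} is a finite set of function-free disjunctive
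rules without negation. Its programs are the ground programs formed from
instances of these rules, facts, and constraints, with arbitrary negative
bodies. We prove that every skeleton, whatever the arities of its predicates,
falls under one of two cases. In the first, stability checking for its
programs takes polynomial time, and they can be translated in polynomial time
into nondisjunctive programs with auxiliary atoms. In the second, stability
checking is {\sf coNP}-complete, and the existence of a stable model is
$\Sig$-complete. An algorithm determines from the skeleton a case that
applies, and the cases are exclusive unless ${\sf P}={\sf NP}$. The first case
extends well beyond conditions on loops: it includes a skeleton whose
stability check amounts to solving linear equations modulo~2.
\end{abstract}

\section{Introduction}\label{sec:intro}

Disjunction raises the complexity of the stable model semantics by one level:
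checking stability becomes {\sf coNP}-complete, and deciding whether a stable
model exists becomes $\Sig$-complete \citep{eg95}. Many disjunctive programs do
not use this power, and a long line of work has tried to say which ones do.
\citet{bd94} showed that Head-Cycle-Free (HCF) programs are as easy as
nondisjunctive programs. \citet{gll11} replaced loops by elementary loops and
obtained the larger class of Head-Elementary-loop-Free (HEF) programs. They
offered it as a more precise account of what makes disjunction difficult, and
they proposed lifting elementary loops to first-order programs, as had been
done for loops \citep{clwz06}.

The HEF property of a ground program is {\sf coNP}-complete to recognize
\citep{fp10}. Later work found a recognizable subclass \citep{jwx15},
algorithms for minimal models of HEF theories \citep{abfp14}, and further easy
classes, namely dual-normal and body-cycle-free programs \citep{tru11,ftw15}.
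All of these are sufficient conditions. Complete classifications are available
for propositional classes in which any atom may take the place of any other.
\citet{tru11} classified the programs specified by the numbers of head,
positive, and negative atoms in a rule, and \citet{kk03} classified minimal
model checking over Boolean constraint languages. Such classes do not record
which predicates occur in a rule or how its atoms share variables, so they say
little about a given program with variables.

The conditions on loops mentioned above depend only on the heads and positive
bodies of rules. For a program with variables, we call this part its
\emph{skeleton}. In this article, we classify all function-free skeletons,
allowing facts over every predicate. Either stability checking is tractable
for all programs with a given skeleton, or a single program with this skeleton
has $\Sig$-complete data complexity, and the criterion that separates the cases
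is decidable (Theorem~\ref{thm:main}). Unless ${\sf P}={\sf NP}$, our criterion
is therefore the most general condition on skeletons that makes stability
checking tractable. Some abstraction such as the skeleton is necessary:
individual programs express all of $\Sig$ \citep{egm97}, so that some of them
are neither in {\sf NP} nor $\Sig$-complete if these classes differ
\citep{sch82}.

The tractable case rests on one consistency algorithm, which calls the
constraint satisfaction algorithms of \citet{bul17} and \citet{zhu20}. The main
work is to turn any single error of this algorithm into a hardness proof.
\citet{gll11} showed that minimal unfounded sets are elementary loops. We show
that a minimal error has a similar all-or-nothing property, and we use it to
build a substitute for the saturation rules of \citet{eg95}, which an
arbitrary skeleton need not contain. One ingredient,
Proposition~\ref{prop:ext}, concerns extending partial colorings of tuples.
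Such problems arise in guarded disjunctive Datalog \citep{bclw14}, and
dichotomies for classes of edge-colorings of graphs were proved by
\citet{bmp25} and \citet{bfhp26}. We need tuples of any length and include a
proof. These problems involve no minimality requirement.

The article is organized as follows. Section~\ref{sec:skel} states the
dichotomy, and Section~\ref{sec:alg} presents the algorithm.
Section~\ref{sec:tools} collects combinatorial tools. In
Section~\ref{sec:frames}, we introduce hard frames and extract one from any
error of the algorithm. Sections~\ref{sec:hard} and~\ref{sec:dec} show that a
hard frame implies intractability and that its existence is decidable.
Section~\ref{sec:parity} describes the skeleton for linear equations, and
Section~\ref{sec:concl} discusses what remains open.

\section{Skeletons}\label{sec:skel}

This section recalls the stable model semantics, defines the programs of a
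skeleton, and states the main theorem. Its proof is completed in
Section~\ref{sec:dec}.

\subsection{Background}

Atoms are built from predicates, constants, and variables, without function
symbols. A \emph{rule} has the form
\begin{equation}\label{rule}
A\ar B,N
\end{equation}
where the head $A$ is a set of atoms, read disjunctively, the positive body $B$
is a set of atoms, and $N$ consists of expressions $\no a$ and $\no\no a$. It is
a \emph{constraint} if $A=\emptyset$, and a \emph{fact} if $|A|=1$ and $B$, $N$
are empty. A \emph{program} is a finite set of rules. For a ground program
$\Pi$ and a set $X$ of ground atoms, the reduct $\Pi^X$ contains $A\ar B$ for
each rule~\eqref{rule} of $\Pi$ with $X\models N$. The set $X$ is a
\emph{stable model} of $\Pi$ if it is a minimal model of $\Pi^X$.
\emph{Stability checking} is the problem of deciding this, given $\Pi$ and $X$.

\subsection{The Dichotomy}

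\begin{definition}
A \emph{skeleton} $\Gamma$ is a finite set of rules $A\ar B$ with
$A\ne\emptyset$. A ground program is a \emph{$\Gamma$-program} if, for each of
its rules~\eqref{rule}, $A\ar B$ is a ground instance of a rule of $\Gamma$, a
fact, or a constraint.
\end{definition}

An \emph{encoding} is a program with variables, together with a set of input
predicates that occur in no head. Its skeleton is obtained by deleting $N$ and
all input atoms from each rule, and then discarding facts and constraints.
(Facts in a skeleton are immaterial, and we ignore them in comparing
skeletons.) If an encoding has skeleton $\Gamma$, then grounding it over a
database and evaluating the input atoms gives a $\Gamma$-program.

\begin{thm}\label{thm:main}
For any function-free skeleton $\Gamma$, one of the following holds.
\begin{itemize}
\item[(a)] Stability checking for $\Gamma$-programs is in {\sf P}. Every
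$\Gamma$-program can be translated in polynomial time into a nondisjunctive
program with auxiliary atoms, such that dropping these atoms is a bijection
between the stable models of the two programs.
\item[(b)] Stability checking for $\Gamma$-programs is {\sf coNP}-complete.
The existence of a stable model is $\Sig$-complete for $\Gamma$-programs, and
already for one fixed encoding with skeleton $\Gamma$, with the database as
input.
\end{itemize}
There is an algorithm that, given $\Gamma$, outputs a case that holds.
\end{thm}

For illustration, consider the skeleton
\[
\begin{array}{lll}
t(x)\,;f(x)\ar\qquad & t(x)\ar w\qquad & w\ar t(x),t(y),t(z)\\
 & f(x)\ar w & w\ar f(x),f(y),f(z)\ .
\end{array}
\]
It falls under (b), since it can express by saturation that a 3-uniform
hypergraph is not 2-colorable. Deleting $t(z)$ and $f(z)$ yields a skeleton
that falls under (a): once the value of $w$ is fixed, all rules are binary
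clauses. Its programs need not be HEF, as $\{w,t(c),f(c)\}$ can be an
elementary loop.

\section{An Algorithm for Stability Checking}\label{sec:alg}

After reducing stability checking to a normal form, this section defines a
tractable relaxation of constraint satisfaction and uses it to exclude
unfounded sets.

We fix $\Gamma$ from now on. A \emph{point} is a constant that does not occur
in $\Gamma$, and the \emph{support} of a ground atom or rule is the set of
points in it. For a set $U$ of atoms or rules and a set $T$ of points, $U|T$
consists of the members of $U$ whose support is contained in $T$. Let $r\ge1$
bound the arities in $\Gamma$ and the number of variables in each of its rules.
Let $M\ge2$ bound the number of sets of ground atoms, over the predicates of
$\Gamma$, with supports in a given set of $2r$ points. Let $p>M$ be a prime.

\subsection{Tests}

A \emph{test} is a pair $(P,X)$, over the predicates of $\Gamma$, where $X$ is
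a finite set of ground atoms, $P$ is a finite set of ground facts and ground
instances of rules of $\Gamma$, and $B\subseteq X$ and $A\cap X\neq\emptyset$
for each rule $A\ar B$ of $P$. A subset $U$ of $X$ is \emph{unfounded} if no
rule of $P$ satisfies $A\cap X\subseteq U$ and $B\cap U=\emptyset$, that is, if
$X\setminus U$ is a model of $P$ \citep{lrs97}. The test is \emph{stable} if
its only unfounded set is empty.

Stability checking for $\Gamma$-programs is equivalent to deciding whether a
test is stable. Indeed, given a model $X$ of $\Pi$, we delete from $\Pi^X$ the
constraints and the rules with $B\not\subseteq X$. Atoms of $X$ over other
predicates must be facts of $\Pi^X$ if $X$ is stable, and they can then be
removed.

A \emph{bag} of a test is a set of at most $r$ of its points. A \emph{state} on
a bag $T$ is an unfounded set of $(P|T,X|T)$. Since the support of a rule is a
bag, $U$ is unfounded iff $U|T$ is a state for every bag $T$.

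\subsection{Systems and Weak Solutions}

A \emph{complex} is a finite family of finite sets of points, called
\emph{faces}, that has a least member, called its \emph{base}, and contains
every set between the base and a face. A \emph{system} $\mathbf D$ on a complex
consists of a finite set $D_F$ for each face $F$ and a map $d\mapsto d|E$ from
$D_F$ to $D_E$ for all faces $E\subseteq F$, such that $d|F=d$ and
$(d|E)|E'=d|E'$. A \emph{solution} chooses elements $d_F\in D_F$ with
$d_F|E=d_E$.

A \emph{morphism} between systems on the same complex is a family of maps, one
for each face, that commutes with restriction. Products of systems are formed
face by face. A \emph{polymorphism} of $\mathbf D$ is a morphism
$\mathbf D^n\to\mathbf D$ that sends each $(d,\dots,d)$ to $d$. Throughout, an
operation is called \emph{cyclic} if it has arity $p$ and is invariant under
cyclic shifts of its arguments.

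\begin{fact}[\citealp{bul17,zhu20}]\label{fact:bz}
The constraint satisfaction problem of a finite relational structure that is
preserved by an idempotent cyclic operation is in {\sf P}.
\end{fact}

Consider the variety generated by all algebras with at most $M$ elements and
one idempotent cyclic operation. Let $\Fr(D)\supseteq D$ be its free algebra
over a finite set $D$. It is finite, because the variety is finitely generated,
and $\Fr(\{d\})=\{d\}$. Every map $D\to D'$ extends uniquely to a homomorphism
$\Fr(D)\to\Fr(D')$. Hence a system $\mathbf D$ gives a system $\Fr(\mathbf D)$,
whose solutions we call \emph{weak solutions} of $\mathbf D$. This is a form of
the free structure of \citet{bbko21}. Every solution is a weak solution, and
morphisms map weak solutions to weak solutions.

\begin{prop}\label{prop:weak}
\leavevmode
\begin{itemize}
\item[(a)] A finite product of weakly solvable systems is weakly solvable.
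\item[(b)] Weak solvability of systems whose sets have at most $M$ elements is
decidable in polynomial time.
\item[(c)] If such a system has a cyclic polymorphism and a weak solution
$(\tau_F)$, then it has a solution $(d_F)$ with $d_F=\tau_F$ whenever
$\tau_F\in D_F$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Given $\tau\in\Fr(D)$ and $\tau'\in\Fr(D')$, replace each generator $a$ in
$\tau$ by the image of $\tau'$ under $b\mapsto(a,b)$. This gives an element of
$\Fr(D\times D')$, and the construction commutes with maps of $D$ and $D'$.
Apply it at each face.

(b) Identify each $D_F$ with a subset of $\{1,\dots,M\}$. The sets $\Fr(D_F)$
and the graphs of the restriction maps are subalgebras of
$\Fr(\{1,\dots,M\})$ and of its square, so that Fact~\ref{fact:bz} applies.

(c) The polymorphism makes each $D_F$ a member of the variety and each
restriction map a homomorphism. Thus the evaluation maps $\Fr(D_F)\to D_F$ form
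a morphism.
\end{proof}

\subsection{Consistent Families}

A \emph{family} $\mathbf D$ for a test $(P,X)$ assigns to each bag $T$ a set
$D_T$ of states on $T$ that includes $\emptyset$. For $d\in D_T$, we define a
system $\mathbf D[T,d]$. Its faces are the sets $Y\supseteq T$ of points of the
test with $|Y\setminus T|\le r$. Its set at $Y$ consists of all
$u\subseteq X|Y$ such that
\[
u|T=d\quad\text{and}\quad u|T'\in D_{T'}\text{ for all bags }T'\subseteq Y.
\]
The family is \emph{consistent} if all systems $\mathbf D[T,d]$ are weakly
solvable. In that case it is closed under restriction.

Starting from all states, we repeatedly delete a state $d$ for which
$\mathbf D[T,d]$ is not weakly solvable. The empty states are never deleted,
nor is any state of a consistent family. By Proposition~\ref{prop:weak}~(b), we
thus obtain the greatest consistent family $\mathbf G$ in polynomial time. For
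an unfounded set $U$, the sets $\{\emptyset,U|T\}$ form a consistent family.
Hence the test is stable if all states in $\mathbf G$ are empty. We call a test
\emph{deceptive} if it is stable although $\mathbf G$ has a nonempty state. We
have shown the following.

\begin{prop}\label{prop:easy}
If there is no deceptive test, then stability checking for $\Gamma$-programs is
in {\sf P}.
\end{prop}

\section{Complexes and Covers}\label{sec:tools}

This section does not refer to programs. We give two constructions of
complexes and then prove a hardness result for systems without cyclic
polymorphisms.

\subsection{Two Constructions}

A complex is \emph{decorated} if each face carries a finite object, built from
its points and from fixed symbols, that determines the objects carried by its
subfaces. Isomorphisms and copies are obtained by injectively renaming points
outside the base. A \emph{catalogue} is a set of decorated faces with a common
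base that is closed under subfaces and isomorphism and is finite up to
isomorphism. A complex is \emph{over} a catalogue if all its faces belong to
it. To \emph{glue} complexes along certain faces is to take the union of copies
that share only the points of these faces.

\begin{fact}[\citealp{nr77}]\label{fact:nr}
For any finite linearly ordered relational structures $\mathfrak A$,
$\mathfrak B$ and any $q$, there is a finite linearly ordered structure
$\mathfrak C$ such that every $q$-coloring of the induced copies of
$\mathfrak A$ in $\mathfrak C$ is constant within some induced copy of
$\mathfrak B$.
\end{fact}

\begin{lem}\label{lem:ramsey}
Let $K$ be a decorated complex whose points outside the base are linearly
ordered. For any $q$, one can compute an ordered decorated complex $K'$ that is
a union of copies of $K$ and has the following property. For every $q$-coloring
of its faces, there is a copy of $K$ in which faces that are isomorphic as
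ordered decorated faces have the same color.
\end{lem}

\begin{proof}
View $K$ as a structure on the points outside the base, with one relation for
each isomorphism type of ordered decorated faces. The substructure induced by a
face is determined by its type. Apply Fact~\ref{fact:nr} once for each type,
and discard whatever lies in no induced copy of $K$. Since $K'$ exists,
exhaustive search finds it.
\end{proof}

A \emph{cover} of a complex $K_0$ is a complex with the same base, together
with a map $\pi$ on points that fixes the base pointwise and sends each face
bijectively to a face of $K_0$. For a system $\mathbf D$ on $K_0$, a
\emph{$\mathbf D$-labeling} of the cover assigns to each face $F$ an element of
$D_{\pi(F)}$, compatibly with restriction. A labeled cover is \emph{full} if
every element of every $D_T$ is the label of a face over $T$. If $\mathbf D$
has one element at the base, we obtain a full cover by gluing one face for each
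label along the base.

A coloring of the faces of a labeled cover is \emph{uniform} if the color of
$F$ depends only on $\pi(F)$ and the label of $F$. Thus a uniform
$\mathbf D'$-labeling of a full $\mathbf D$-labeled cover defines a morphism
$\mathbf D\to\mathbf D'$. Order the points of a labeled cover $K$ so that $\pi$
is monotone, and regard $\pi$ and the labels as decorations. Then
Lemma~\ref{lem:ramsey} provides a labeled cover in which every coloring is
uniform on some copy of $K$. We call it a \emph{Ramsey cover} for $K$. The
number of colors will be clear from the context.

The next lemma attaches a prescribed complex to every face, including the
newly attached faces, with only finitely many points. The use of a tournament
for this purpose is familiar from finite model constructions.

\begin{lem}\label{lem:closure}
Suppose that, for each face $F$ of a catalogue (up to isomorphism), we are
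given a complex $H_F$ over the catalogue that contains $F$. Then every complex
over the catalogue extends to a complex over the catalogue in which each face
$F$ is the distinguished face of a copy of $H_F$.
\end{lem}

\begin{proof}
Let $\ell$ bound the sizes of the faces. Take a finite tournament in which any
$\ell$ vertices are dominated by a common vertex \citep{erd63}. Let
$F_1,\dots,F_k$ represent the isomorphism types of faces, each with an
enumeration of its points. New points will be tuples $(\theta,j,v,\bar c)$,
where $\theta$ is a vertex of the tournament, $v$ is a point of $H_{F_j}$
outside $F_j$, and $\bar c$ is a sequence of at most $\ell$ \emph{names}. The
name of such a point is $(\theta,j,v)$, and the name of an original point is
the point itself. There are finitely many such tuples.

As long as some face $F$ is untreated, choose an isomorphism $F_j\to F$, and let
$\bar c$ list the names of the images of the points of $F_j$. Choose $\theta$
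dominating the first components of all new points in $F$. Extend the
isomorphism by $v\mapsto(\theta,j,v,\bar c)$, and add the image of $H_{F_j}$.
By induction, the points of any face have distinct names.

It remains to see that no face receives two decorations. An added face that is
contained in $F$ is already present with the same decoration. Any other added
face is not original, and it determines $\theta$ as the first component that
dominates all other first components in it. It therefore determines $j$,
$\bar c$, and the preimages of the points with first component $\theta$. The
preimages of its remaining points are found by looking up their names in
$\bar c$. Hence its decoration is determined.
\end{proof}

\subsection{Extending Partial Labelings}

\begin{fact}[\citealp{bj01,bk12}]\label{fact:bk}
If a clone of idempotent operations on a set $Q$ with $|Q|<p$ has no cyclic
operation, then $Q$ has disjoint nonempty subsets $Q_0$, $Q_1$ with the
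following property. Each operation $g$ of the clone has an index $\xi(g)$ such
that $g(a_1,\dots,a_n)\in Q_\varepsilon$ whenever
$a_1,\dots,a_n\in Q_0\cup Q_1$ and $a_{\xi(g)}\in Q_\varepsilon$.
\end{fact}

Lifting such a selection of indices through Ramsey theory is a known strategy
in infinite-domain constraint satisfaction \citep{mp24}. \citet{bfhp26} combine
Ramsey theory with a notion of homotopy to treat edge-colorings, and the chains
of polymorphisms below are in a similar spirit.

\begin{prop}\label{prop:ext}
Let $\mathbf W$ be a system on a complex $K_0$ whose sets have at most $M$
elements. If $\mathbf W$ has no cyclic polymorphism, then it is {\sf NP}-hard
to decide, given a cover of $K_0$ and prescribed labels for some of its faces,
whether they extend to a $\mathbf W$-labeling.
\end{prop}

\begin{proof}
Let $S$ be the base of $K_0$, and let $R\supseteq S$ be a set of its points. A
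tuple in $W_T^n$ is an \emph{$R$-tuple} if its entries have the same
restriction to each face $T'\subseteq T$ with $R\not\subseteq T'$. An
\emph{$R$-polymorphism} is a morphism from the system of $R$-tuples of some
length to $\mathbf W$ that sends each $(a,\dots,a)$ to $a$. The
$S$-polymorphisms are the polymorphisms. Choose $R$ maximal such that no
$R$-polymorphism is cyclic. Then $R$ is a face, since otherwise all $R$-tuples
are constant.

The $R$-polymorphisms include the projections and are closed under
composition. Call $a,b\in W_T$ equivalent if $(a,b)$ is an $R$-tuple. The
$R$-tuples are the tuples from a single equivalence class, and the
$R$-polymorphisms act on each class as an idempotent clone. Let $g$, $t$ be
$p$-ary, and let $g^{(1)},\dots,g^{(p)}$ be the cyclic shifts of $g$. Then
$t(g^{(1)},\dots,g^{(p)})$ is cyclic on every class on which $g$ or $t$ is
cyclic. Consequently, there is a class $Q$ on which no $R$-polymorphism is
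cyclic. Take $Q_0$, $Q_1$, and $\xi$ from Fact~\ref{fact:bk}. As $|Q|>1$, the
face of $Q$ contains $R$.

\medskip\noindent
{\sl Claim 1: All elements of $Q_0\cup Q_1$ have the same restriction $\rho$
to~$R$.}

Order $W_R$ linearly. On faces containing $R$, let $g(a,b)$ be $b$ if
$b|R<a|R$, and $a$ otherwise. This defines an $R$-polymorphism. If $a_0\in Q_0$
and $a_1\in Q_1$ had different restrictions to $R$, then
$g(a_0,a_1)=g(a_1,a_0)$, which contradicts the property of $\xi(g)$.

\medskip\noindent
{\sl Claim 2: Let $c\notin R$ be a point of $K_0$. If two $n$-ary
$R$-polymorphisms $g$, $g'$ agree on all faces that do not contain $c$, then
$\xi(g)=\xi(g')$.}

Assume otherwise. By identifying arguments, we can make $g$, $g'$ binary with
$\xi(g)=1$ and $\xi(g')=2$. For any power $m$ of~2, composing them along a
complete binary tree yields $m$-ary $R$-polymorphisms $h_1,\dots,h_m$ that agree
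on all faces without $c$ and satisfy $\xi(h_i)=i$. By the choice of $R$, there
is a cyclic $(R\cup\{c\})$-polymorphism $t$. The values of the $h_i$ at an
$R$-tuple form an $(R\cup\{c\})$-tuple. Hence $t(h_{i_1},\dots,h_{i_p})$ is an
$R$-polymorphism for every set $I=\{i_1<\dots<i_p\}$. Let $\kappa(I)$ be its
index~$\xi$.

For fixed $s$ and large $m$, some $s$-element set $J'\subseteq\{1,\dots,m\}$
satisfies $\kappa(I)\notin J'\setminus I$ for all $I\subseteq J'$: a random set
fails with probability at most $s^{p+1}/(m-p)$. For large $s$, Ramsey's theorem
then gives a set $J\subseteq J'$ of size $2pM^2$ for which one of two cases
holds. Fix $a_0\in Q_0$ and $a_1\in Q_1$.

{\sl Case 1:} $\kappa(I)\notin J$ for all $I\subseteq J$. Let $\bar a$ have
$a_1$ at the positions in $J$ and $a_0$ elsewhere. There are $p$ indices
$i\in J$ with the same value $b=h_i(\bar a)\in Q_1$. For the set $I$ of these
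indices, $\kappa(I)\notin J$ gives $b=t(b,\dots,b)\in Q_0$, a contradiction.

{\sl Case 2:} For some $k$, $\kappa(I)$ is the $k$th element of $I$ for all
$I\subseteq J$. Let $\bar a\in\{a_0,a_1\}^m$ alternate along $J$, starting with
$a_0$, and split $J$ into consecutive pairs. On some $p$ of these pairs, the
values $h_i(\bar a)$ form the same pair $(b_0,b_1)\in Q_0\times Q_1$. Choosing
one index from each of them, we find that
$t(b_{\varepsilon_1},\dots,b_{\varepsilon_p})\in Q_{\varepsilon_k}$ for all
$\varepsilon_1,\dots,\varepsilon_p$. This contradicts that $t$ is cyclic, and
Claim~2 follows.

\medskip\noindent
{\sl The reduction.}
On the complex of faces containing $R$, let $\mathbf P_n$ be the system of
$R$-tuples of length $n$ that restrict to $(\rho,\dots,\rho)$. Call a
$\mathbf W$-labeling of a $\mathbf P_n$-labeled cover \emph{admissible} if,
whenever all entries of the tuple at a face have the same restriction to some
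face of $K_0$, the $\mathbf W$-label has that restriction too. A uniform
admissible labeling of a full cover defines an $R$-polymorphism, where we use
the first projection on the $R$-tuples outside $\mathbf P_n$. By Claim~1, $\xi$
depends only on the values on $\mathbf P_n$.

For $i=1,2,3$, let $\mu_i:\mathbf P_2\to\mathbf P_3$ send $(a,b)$ to the triple
with $b$ at position $i$ and $a$ elsewhere. Let $K_1$ be a full
$\mathbf P_2$-labeled cover, $K_2$ a Ramsey cover for $K_1$, and $V$ a Ramsey
cover for $K_2$. Let $K_3$ be a full $\mathbf P_3$-labeled cover containing
copies of the relabeled covers $\mu_i(K_2)$, and let $C$ be a Ramsey cover for
$K_3$.

We reduce positive one-in-three satisfiability \citep{sch78}. Glue along $R$ a
copy $V_x$ of $V$ for each variable $x$ and a copy $C_\gamma$ of $C$ for each
clause $\gamma$. Whenever $x$ is the $i$th variable of $\gamma$, connect each
copy of $K_2$ in $V_x$ with each copy of $\mu_i(K_2)$ in $C_\gamma$ by a
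\emph{bridge}, as follows. For a point $v\notin R$ of $K_2$, let $v^0$ and $v^2$
be its images in the two copies, and let $v^1$ be a new point. For each face
$F$ of $K_2$ and each map $h$ from $F\setminus R$ to $\{0,1\}$ or to $\{1,2\}$,
the bridge has the \emph{lift} $R\cup\{v^{h(v)}: v\in F\setminus R\}$ as a
face. Lifts containing a new point get the tuple of $F$. Finally, add all sets
between $S$ and a face, so as to obtain a cover of $K_0$, and prescribe the
labels that admissibility demands. The prescriptions agree with each other,
since $\mu_i$ preserves the set of entries of a tuple.

Assume that $\alpha$ makes exactly one variable of each clause true. On $V_x$
and its bridges, choose entry $1+\alpha(x)$ of each tuple. On $C_\gamma$, choose
the entry at the position of the true variable. This is a $\mathbf W$-labeling
that extends the prescriptions.

Conversely, assume that such a labeling exists. It is uniform on a copy of
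$K_2$ in each $V_x$ and on a copy of $K_3$ in each $C_\gamma$. These define
$R$-polymorphisms $g_x$ and $g_\gamma$. Let $x$ be the $i$th variable of
$\gamma$, and consider the bridge between the chosen copies. Color each face of
$K_2$ by the sequence of the labels of its lifts, and take a copy of $K_1$ on
which this coloring is uniform. For each map $h$ from the points of $K_0$ to
$\{0,1\}$ or to $\{1,2\}$, the lifts of this copy along
$v\mapsto v^{h(\pi(v))}$ define a binary $R$-polymorphism $g_h$. By Claim~2,
changing $h$ at one point does not change $\xi(g_h)$. Passing from $h=0$ through
$h=1$ to $h=2$, we get $\xi(g_x)=\xi(g_\gamma\circ\mu_i)$, and this index is~2
iff $\xi(g_\gamma)=i$. Hence $\alpha(x)=\xi(g_x)-1$ makes exactly one variable
of each clause true.
\end{proof}

\section{Frames}\label{sec:frames}

This section introduces the finite objects that witness intractability. We
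then show that every deceptive test gives rise to one.

\subsection{Hard Frames}

Let $S$ be a set of points. A \emph{cell} is a set $F\supseteq S$ of at most
$r$ points, decorated with a test $(P_F,X_F)$ whose points lie in $F$, and with
a nonempty \emph{list} $L_E$ of unfounded sets of $(P_F|E,X_F|E)$ for each $E$
between $S$ and $F$. The lists must be closed under restriction. The subface
$E$ carries the restricted test and its lists. A \emph{frame} is a catalogue of
cells such that the base $S$ has a single decoration, $L_S$ has a single
element $\sigma$, and, if $\sigma=\emptyset$, every list includes $\emptyset$.
A \emph{listed state} is a member of some $L_F$, considered together with its
cell and up to isomorphism.

A complex $K$ over a frame determines a test $(P_K,X_K)$, the union of the tests
of its faces. Since faces are closed under intersection, $P_K|F=P_F$ and
$X_K|F=X_F$. We speak of the unfounded sets of $K$, and call $U|F$ the
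\emph{value} of $U$ at $F$. A set $U\subseteq X_K$ is \emph{listed} if
$U|F\in L_F$ for all faces $F$. Listed sets are unfounded, and they correspond
to the solutions of the system of lists. We say that
\begin{itemize}
\item $K$ is \emph{closed} if all its nonempty unfounded sets are listed;
\item $K$ \emph{guards} its face $F$ if every member of $L_F$ is the value of a
listed set, and the value at $F$ of every unfounded set is in
$L_F\cup\{\emptyset\}$.
\end{itemize}

\begin{definition}
A \emph{link} from a listed state $d$ to a listed state $d'$ is a complex over
the frame, with faces $F$, $F'$ and a listed set $U$, such that
\begin{itemize}
\item $U|F=d$ and $U|F'=d'$,
\item no face meets both $F\setminus S$ and $F'\setminus S$, and
\item every unfounded set $U'\subseteq U$ with $U'|F=d$ satisfies $U'|F'=d'$.
\end{itemize}
If there is such a link, we say that $d$ \emph{forces} $d'$.
\end{definition}

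By the second condition, a link can be glued to another complex along $F$ and
$F'$ without creating a face among the points already present. The states
forced by $d$ are closed under restriction, so that they form a system
$\mathbf W^d$ on every complex over the frame.

\begin{definition}
A frame is \emph{hard} if
\begin{itemize}
\item[(H1)] it has a nonempty listed state;
\item[(H2)] each of its cells is guarded by some complex over the frame;
\item[(H3)] for each nonempty listed state $d$, there is a complex over the
frame on which $\mathbf W^d$ has no cyclic polymorphism.
\end{itemize}
\end{definition}

The following lemma shows that minimizing an unfounded set does not lead
outside the forced states.

\begin{lem}\label{lem:min}
Let $U$ be a listed set of a closed complex $K$. Let $\mathcal F$ be a set of
faces at which the values of $U$ are forced by $d$ and are not all empty. Then
some listed set of $K$ agrees with $U$ on $\mathcal F$ and has all its values
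forced by $d$.
\end{lem}

\begin{proof}
Let $U'$ be minimal among the unfounded subsets of $U$ that agree with $U$ on
$\mathcal F$. It is nonempty and therefore listed. Take a new copy $F_0$ of the
cell of $d$. For each $F\in\mathcal F$, glue in a link from $d$ to $U|F$ along
$F_0$ and $F$. The union of $U'$ and the listed sets of the links is listed. An
unfounded subset of this union with value $d$ at $F_0$ agrees with $U$ on
$\mathcal F$, so that it contains $U'$ by minimality. Moreover, no face that
meets $F_0\setminus S$ contains a point of $K$ outside $S$. We have thus built a
link from $d$ to each value of $U'$.
\end{proof}

\subsection{Minimal Deceptive Tests}

Assume that deceptive tests exist. Call an atom of $X$ \emph{open} in a test
$(P,X)$ if it is not a fact of $P$. States consist of open atoms. In this
subsection, $(P,X)$ is a deceptive test with the least possible number of open
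atoms, and $\mathbf G$ is its greatest consistent family. Let $S$ be the
intersection of the supports of all open atoms, and let $\sigma$ be the set of
open atoms with support $S$. The only state on a bag that does not contain $S$
is $\emptyset$.

An elementarily unfounded set in the sense of \citet{gll11} has no nonempty
proper subset that is unfounded. The open atoms have the same property, with
consistent families in place of unfounded sets.

\begin{prop}\label{prop:elem}
\leavevmode
\begin{itemize}
\item[(a)] If a consistent family has a nonempty state, then every open atom
belongs to one of its states.
\item[(b)] Every nonempty state $d$ of $\mathbf G$ satisfies $d|S=\sigma$.
\end{itemize}
\end{prop}

\begin{proof}
(a) If an open atom belongs to none of the states, add it to $P$ as a fact. The
test remains stable, and the family remains a consistent family. This
contradicts the choice of $(P,X)$.

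(b) Retain from $\mathbf G$ the empty states and the states $d'$ with
$d'|S=d|S$. This does not alter $\mathbf G[T',d']$ for any retained nonempty
$d'$, so that the retained family is consistent. By (a), $\sigma\subseteq d|S$.
The other inclusion holds for every state.
\end{proof}

Let $K_0$ be the complex of the bags containing $S$, and let $\mathbf L$ be the
system on $K_0$ with $L_T=\{d\in G_T: d|S=\sigma\}$. Each $L_{T'}$ is nonempty,
because $\mathbf G[T,d]$ has an element at $T\cup T'$ for a nonempty state $d$.
Thus the bags in $K_0$, with the tests $(P|T,X|T)$ and these lists, generate a
frame. Any cover of $K_0$ becomes a complex over this frame when the cells are
transported along $\pi$. Its $\mathbf L$-labelings then correspond to its
listed sets.

\begin{prop}\label{prop:closed}
For any $n\geq1$, every $\mathbf L^n$-labeled cover of $K_0$ extends to a closed
$\mathbf L^n$-labeled cover in which every nonempty unfounded set is mapped by
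$\pi$ onto the set of all open atoms.
\end{prop}

\begin{proof}
Let $T\in K_0$ and $\lambda=(d_1,\dots,d_n)\in L_T^n$. The system
\[
\mathbf P_\lambda=\mathbf G[T,d_1]\times\dots\times\mathbf G[T,d_n]
\]
has the single element $\lambda$ at its base $T$, and it is weakly solvable by
Proposition~\ref{prop:weak}~(a). Let $C_\lambda$ be a Ramsey cover for a full
$\mathbf P_\lambda$-labeled cover, with the subsets of $X$ as colors. Consider
the sets of at most $r$ points that lie between $S$ and a face of $C_\lambda$.
With the restricted labels, they form an $\mathbf L^n$-labeled cover
$H_\lambda$ of $K_0$ in which $T$ has the label $\lambda$. Apply
Lemma~\ref{lem:closure} to these complexes, with $\pi$ and the labels as
decorations, and let $K$ be the resulting extension of the given cover.

Let $U$ be a nonempty unfounded set of $K$. Define a family by
\[
D_T=\{\emptyset\}\cup\{\pi(U|F): F\in K,\ \pi(F)=T\}.
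\]
We claim that it is consistent. Let $d=\pi(U|F)$, where $F$ lies over $T$ and
has the label $\lambda$. The copy of $H_\lambda$ at $F$ identifies the points
of $C_\lambda$ with points of $K$. Color each face $Y$ of $C_\lambda$ by
$\pi(U|Y)$. This set restricts to $d$ on $T$. On a bag $T'\subseteq\pi(Y)$ that
contains $S$, it restricts to a member of $D_{T'}$ by definition. On any other
bag it restricts to $\emptyset$, since it consists of open atoms. Hence the
coloring is a $\mathbf D[T,d]$-labeling. A full copy on which it is uniform
defines a morphism $\mathbf P_\lambda\to\mathbf D[T,d]$, so that
$\mathbf D[T,d]$ is weakly solvable.

It follows that $\mathbf D$ is contained in $\mathbf G$. Since $U$ has a
nonempty value, Proposition~\ref{prop:elem}~(b) gives $U|S=\sigma$, and $U$ is
listed. By Proposition~\ref{prop:elem}~(a), $\pi(U)$ contains all open atoms.
\end{proof}

We can now verify the three conditions on a hard frame.

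\begin{thm}\label{thm:frame}
If $\Gamma$ has a deceptive test, then it has a hard frame.
\end{thm}

\begin{proof}
We use the frame defined above. Condition (H1) holds because the test is
deceptive. For (H2), apply Proposition~\ref{prop:closed} to a single face over
$T$ (with its subfaces), labeled by a tuple that enumerates $L_T$. For (H3), fix
a nonempty listed state $d$.

\medskip\noindent
{\sl The state $d$ forces a nonempty state.}
Consider a face $F$ with a nonempty label in $\mathbf L$, and a point
$v\in F\setminus S$. Extend $F$ to a cover as in Proposition~\ref{prop:closed},
with $n=1$. Let $U$ be minimal among its unfounded sets that have the given
value at $F$. Then $U$ is listed, and no proper unfounded subset of $U$ has this
value at $F$. Since $\pi(v)\notin S$, some open atom does not contain $\pi(v)$,
and $U$ includes a preimage of this atom. The support of the preimage is a face
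that does not contain $v$ and at which $U$ has a nonempty value.

Start with a face $F_0$ labeled $d$, and repeat this step, each time gluing a
new cover along the face just obtained. A point that has been dropped does not
return. After at most $r$ steps, we reach a face $F_1$ with $F_1\cap F_0=S$.
After at most $r$ further steps, we reach a face $F_2$ with $F_2\cap F_1=S$.
Faces that meet $F_0\setminus S$ belong to covers of the first round, and these
contain no point of $F_2\setminus S$. Hence the union of the covers, with the
union of their sets $U$, is a link from $d$ to a nonempty state.

\medskip\noindent
{\sl On $K_0$, there is a morphism $e:\mathbf L\to\mathbf W^d$ that fixes
$\mathbf W^d$.}
Take a Ramsey cover for a full $\mathbf L$-labeled cover, and extend it to a
closed cover by Proposition~\ref{prop:closed}. Apply Lemma~\ref{lem:min} to the
listed set given by the labels and to all faces whose labels are forced by $d$.
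By the previous paragraph, these labels are not all empty. We obtain a
$\mathbf W^d$-labeling that leaves them unchanged, and a full copy on which it
is uniform defines $e$.

\medskip\noindent
{\sl On $K_0$, the system $\mathbf W^d$ has no cyclic polymorphism.}
Take a nonempty $d'\in W^d_T$ and a weak solution of $\mathbf G[T,d']$. For each
$T'\in K_0$, restrict its component at $T\cup T'$ to $T'$. This gives a weak
solution of $\mathbf L$ whose component at $T$ is $d'$, and $e$ maps it to a
weak solution of $\mathbf W^d$ with the same component at $T$. If
$\mathbf W^d$ had a cyclic polymorphism, Proposition~\ref{prop:weak}~(c) would
yield a listed set $U$ of $K_0$ with $U|T=d'$. The restriction of $U$ to every
bag is a state, being empty on bags that do not contain $S$. Thus $U$ would be
a nonempty unfounded set of the stable test $(P,X)$.
\end{proof}

\section{Hard Frames and Intractability}\label{sec:hard}

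In the usual saturation technique, a single atom derives all others. Below,
finitely many \emph{flags} take the place of this atom, and links take the
place of the saturation rules. The links introduce atoms that would in turn
have to be derived. We avoid this regress by choosing the candidate model to be
minimal on these atoms.

\begin{thm}\label{thm:hard}
If $\Gamma$ has a hard frame, then deciding whether a test is stable is
{\sf coNP}-hard.
\end{thm}

\begin{proof}
We begin with an observation. If all values of a nonempty set $U$ are listed or
empty, then $U$ is listed. Indeed, $U|S=\sigma$, so that an empty value can
occur only if $\sigma=\emptyset$, and it is then listed.

Next, each cell $F$ lies in a closed complex $\bar F$ that guards it. To see
this, decorate cells additionally with $M$-tuples of members of their lists. By
(H2), a cell with such a tuple lies in a complex that guards it, and we decorate
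this complex with the values of $M$ listed sets that extend the entries of the
tuple. Apply Lemma~\ref{lem:closure} to $F$ with a tuple that enumerates $L_F$.
In the resulting complex $\bar F$, the entries of the tuples form listed sets
that realize all of $L_F$. Every face is guarded by a subcomplex, so that
$\bar F$ is closed by the observation.

Let $\varphi$ be an instance of an {\sf NP}-complete problem. We construct a
test that is stable iff $\varphi$ is a negative instance.

\medskip\noindent
{\sl The core.}
There are finitely many nonempty listed states $d$. For each of them, (H3) and
Proposition~\ref{prop:ext} yield in polynomial time a complex $K_d$ over the
frame with prescribed values at some faces. These values are forced by $d$, and
they extend to a solution of $\mathbf W^d$ iff $\varphi$ is positive. A system
with at most one element at each face has a cyclic polymorphism, so that $d$
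forces some nonempty state $d^\circ$. Glue one more face to $K_d$ along $S$,
with the prescribed value $d^\circ$.

Glue all $K_d$ along $S$, and then glue a copy of $\bar F$ along each face $F$ of
their union. The resulting complex $K$ is closed, by the observation, and every
listed set of the union of the $K_d$ extends to a listed set of $K$.

\medskip\noindent
{\sl Flags and links.}
For each nonempty listed state $d$, glue to $K$ along $S$ a copy $\Phi_d$ of its
cell, called a flag. Then glue in
\begin{itemize}
\item an \emph{outgoing} link from $d$ at $\Phi_d$ to each prescribed value in
$K_d$, and
\item for each face $F$ of $K$ and each nonempty $d\in L_F$, an \emph{incoming}
link from $d$ at $F$ to $d^\circ$ at $\Phi_{d^\circ}$.
\end{itemize}
The links are copies of finitely many fixed ones. Let $Z$ be the union of the
sets $X_F$ over all faces of the resulting complex. The atoms of $X_K$ are
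\emph{inner}, and the other atoms of $Z$ are \emph{outer}. An outer atom belongs
to a flag or to exactly one link. We \emph{mark} it if it is in the listed set
of a link to which it belongs. This is unambiguous, since all links at $\Phi_d$
have the value $d$ there. The inner atoms of a link attached to the face $F$ of
$K$ are exactly those of $X_F$.

\medskip\noindent
{\sl The test.}
Let $P^+$ consist of
\begin{enumerate}
\item the rules of $K$ and of the outgoing links;
\item for each incoming link from $d$ at $F$, those of its rules that have no
head atom in $X_F\setminus d$ and no body atom in $d$;
\item facts for all unmarked outer atoms;
\item for each face $F$ with a prescribed value $d'$, facts for the atoms of
$X_F\setminus d'$.
\end{enumerate}
The set $Z$ is a model of $P^+$. Let $X^+$ be minimal among the models of $P^+$
that lie between $X_K$ and $Z$. Such a model can be computed in polynomial time.
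Indeed, the flags have a bounded number of atoms, and once their truth values
are fixed, the other outer atoms split into groups of bounded size that share
no rule. Thus we can decide whether a partial assignment extends to such a
model, and make the outer atoms false greedily. Our test consists of $X^+$ and
the rules of $P^+$ whose bodies are contained in $X^+$. We show that $\varphi$
is positive iff some proper subset of $X^+$ is a model of $P^+$.

\medskip\noindent
{\sl From left to right:}
If $\varphi$ is positive, $K$ has a listed set $U$ with all prescribed values,
and $U$ is nonempty. Let $X'$ consist of $X_K\setminus U$ and the unmarked outer
atoms. The latter are facts, so that $X'$ is a proper subset of $X^+$. It
satisfies the rules of $K$ and the facts in items 3 and~4. On each outgoing
link, it is the complement of the listed set of the link, and so it satisfies
the rules of that link.

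A rule in item~2 is satisfied by the complement of the listed set of its link.
By the choice of these rules, this is due to an outer atom: the rule has an
unmarked outer atom in its head or a marked outer atom in its body. Hence $X'$
satisfies it, whatever the value of $U$ at $F$ is.

\medskip\noindent
{\sl From right to left:}
Let $X'\subsetneq X^+$ be a model of $P^+$, and let $U=Z\setminus X'$. By the
choice of $X^+$, the set $U\cap X_K$ is nonempty. It is unfounded in the closed
complex $K$, and hence listed. Take a face $F$ of $K$ at which it has a nonempty
value $d$.

The rules of the incoming link from $d$ at $F$ that were omitted in item~2 are
satisfied by $X'$, because $U|F=d$. Thus the part of $U$ in this link is
unfounded, and by item~3 it is contained in the listed set of the link. It
follows that $U$ has the value $d^\circ$ at $\Phi_{d^\circ}$. By items 1, 3,
and~4, the same reasoning applies to the outgoing links of this flag, so that
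$U$ takes all values prescribed in $K_{d^\circ}$. These are forced by $d^\circ$
and are not all empty. By Lemma~\ref{lem:min}, applied to $K$, they extend to a
solution of $\mathbf W^{d^\circ}$. Hence $\varphi$ is positive.
\end{proof}

\section{Recognizing Hard Skeletons}\label{sec:dec}

The definition of a hard frame quantifies over infinitely many complexes. We
show that, in each instance, one computable complex suffices. Ramsey theory was
used in this way for other decision problems by \citet{bpt13}.

Consider a catalogue whose faces have at most $r$ points. Suppose that each
face has a given finite set of \emph{options}, with restriction maps, all
invariant under isomorphism. Every complex over the catalogue then carries a
system of options. Fix such a complex $K_0$ and a set of \emph{forbidden} pairs
of its points, none contained in a face. An \emph{extension} is a complex over
the catalogue in which the faces within the points of $K_0$ are exactly those of
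$K_0$, and no face contains a forbidden pair.

\begin{lem}\label{lem:univ}
One can compute an extension $K^u$ such that every solution on $K_0$ that
extends to $K^u$ extends to all extensions.
\end{lem}

\begin{proof}
Let $R$ be the set of points of $K_0$. Call an extension \emph{small} if it has
at most $r$ points outside $R$ and these are linearly ordered. Up to isomorphism
over $R$, there are finitely many small extensions. Regard each of them as one
face of a complex with base $R$, where a face is decorated by the part of the
extension that lies within it. Glue one face of each type along $R$, and apply
Lemma~\ref{lem:ramsey}. The decorations in the result together form an
extension $K^u$.

A solution on $K^u$ colors each of the large faces by the solution that it
induces on the decoration. From the copy provided by Lemma~\ref{lem:ramsey}, we
obtain one solution for each type of small extension. These solutions agree
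with the given one on $K_0$ and are compatible with deleting points outside
$R$. Now take any extension, and order its points outside $R$. Give each face
$F$ the option that it has in the small extension induced on $R\cup F$. This is
a solution.
\end{proof}

\begin{thm}\label{thm:dec}
It is decidable whether a given skeleton has a hard frame.
\end{thm}

\begin{proof}
Up to renaming points, there are finitely many frames, and they can be
enumerated. Condition (H1) is checked directly.

For (H2), decorate cells with $M$-tuples of members of their lists, and let the
options at a cell be the unfounded sets of its test. Let $K_0$ consist of the
cell $F$ and its subfaces, with a tuple that enumerates $L_F$. Any complex that
guards $F$ can be decorated so as to be an extension. By Lemma~\ref{lem:univ},
every value that an unfounded set of $K^u$ takes at $F$ is also taken in that
complex. Hence some complex guards $F$ iff $K^u$ does.

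To decide whether $d$ forces $d'$, decorate cells with one member of their
lists, and let the options be the unfounded subsets of this member. Let $K_0$
consist of the cells $F$, $F'$ of $d$, $d'$, glued along $S$, and forbid all
pairs with one point in $F\setminus S$ and one in $F'\setminus S$. By
Lemma~\ref{lem:univ}, a link exists iff $K^u$ is one. We can thus compute
$\mathbf W^d$.

For (H3), let $K_0=\{S\}$, and let the options at a cell be the cyclic
polymorphisms of $\mathbf W^d$ on the complex of its subfaces. The solutions on
a complex are then the cyclic polymorphisms of $\mathbf W^d$ on it. Some complex
has none iff $K^u$ has none.
\end{proof}

The main theorem now follows by simulating circuits with negation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dec}, it suffices to show that (a) holds if $\Gamma$ has no
hard frame, and that (b) holds otherwise.

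Assume that there is no hard frame. By Theorem~\ref{thm:frame} and
Proposition~\ref{prop:easy}, stability checking is in {\sf P}. Given a
$\Gamma$-program $\Pi$, we can therefore construct in polynomial time a circuit
of NOR gates whose inputs are the atoms of $\Pi$ and which accepts exactly the
stable models of $\Pi$. The translation consists of the rules $a\ar\no a'$ and
$a'\ar\no a$ for each input $a$, a rule $g\ar\no g_1,\no g_2$ for each gate $g$
with inputs $g_1$, $g_2$, and a constraint that requires the output to be true.

Assume that there is a hard frame. The upper bounds in (b) hold for all
programs \citep{eg95}, and Theorem~\ref{thm:hard} gives {\sf coNP}-hardness.
Consider the encoding
\[
\begin{array}{r@{\ }c@{\ }l}
\mathit{val}(g)&\ar&\mathit{nor}(g,g_1,g_2),\ \no\mathit{val}(g_1),\
\no\mathit{val}(g_2)\\
A&\ar&B,\ \mathit{off}_{A\ar B}(\bar x,g),\ \no\mathit{val}(g)\\
&\ar&\mathit{in}_q(\bar x,g),\ \mathit{val}(g),\ \no q(\bar x)\\
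&\ar&\mathit{in}_q(\bar x,g),\ q(\bar x),\ \no\mathit{val}(g)\ .
\end{array}
\]
Here $q$ ranges over the predicates of $\Gamma$, and $A\ar B$ ranges over the
rules of $\Gamma$ and the rules $q(\bar x)\ar$, with $\bar x$ listing their
variables. The predicates $\mathit{nor}$, $\mathit{off}$, and $\mathit{in}$ are
input predicates, so that the skeleton is $\Gamma$.

For any language in $\Sig$, Theorem~\ref{thm:hard} gives tests
$(P_{w,y},X_{w,y})$, computable in polynomial time, such that $w$ is in the
language iff the test is stable for some $y$ of a given polynomial length. For
fixed $w$, we may assume that all these tests use points from one set of
polynomial size. There are then polynomially many possible rules and atoms.
Construct a NOR circuit with input $y$ that has, for each possible rule, a gate
stating that it is not in $P_{w,y}$, and, for each possible atom, a gate stating
that it is in $X_{w,y}$. Describe the circuit by $\mathit{nor}$, representing
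each input bit by two gates that negate each other. Record the gates for rules
in $\mathit{off}$ and those for atoms in $\mathit{in}$. By the splitting set
theorem \citep{lt94}, the stable models of the encoding on this database
correspond to the strings $y$ for which the test is stable.
\end{proof}

\section{A Tractable Skeleton for Linear Equations}\label{sec:parity}

One might expect the algebra in Section~\ref{sec:alg} to be superfluous. Rules
are clauses, and deleting clauses from a system of linear equations can produce
a hard formula. However, deleting a rule may also create an unfounded set that
is easy to find. In this way, stability can require rules to occur together.

\begin{prop}\label{prop:parity}
There is a skeleton for which stability checking is in {\sf P}, such that
every system of equations $x+y+z=b$ modulo~2 is expressed by a test with a
bounded number of rules for each variable and equation: the test is stable iff
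the system has no solution.
\end{prop}

\begin{proof}
For $b\in\{0,1\}$, let $E_b$ be the set of the four triples $a\in\{0,1\}^3$ with
$a_1+a_2+a_3=b$. Let $I_b$ consist of $0$ and all triples $(g,a,k)$, where
$g:E_b\to\{0,1\}$ is affine, $a\in E_b$, and $1\le k\le4$. The predicates are
$w$, unary $v_0$, $v_1$, and ternary $e_{b,i}$ for $i\in I_b$. The atoms
$e_{b,i}(x_1,x_2,x_3)$ with the same $b$ and the same arguments form a
\emph{block}, which we identify with $I_b$. For
$\emptyset\ne u\subseteq u'\subseteq I_b$, the \emph{rule of the interval}
$[u,u']$ is $u\ar I_b\setminus u'$. It is violated iff the set of false atoms of
the block lies in the interval. For $a\in E_b$, let
\[
\begin{array}{ll}
s_a=\{(g,a',k)\in I_b: g(a)=1\},\qquad & c_a=s_a\cup\{0\},\\
D_{a,k}=\{(g,a,k)\in I_b: g(a)=0\}, &
t_a=c_a\cup D_{a,1}\cup\dots\cup D_{a,4}.
\end{array}
\]
The intervals $N_a=[s_a,t_a]$ are pairwise disjoint: if $g(a)=0$, $g(a')=1$, and
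$a''\ne a$, then $(g,a'',1)\in s_{a'}\setminus t_a$. The skeleton consists of
\[
v_0(x)\,;v_1(x)\ar\qquad v_0(x)\ar v_1(x),w\qquad v_1(x)\ar v_0(x),w
\]
and, for both values of $b$, of the rule $w\ar e_{b,0}(x_1,x_2,x_3)$ and the
rules of the following intervals:
\begin{enumerate}
\item $C_{a,k}=[s_a,c_a\cup D_{a,k}]$ for $k\le3$, with $v_{a_k}(x_k)$ added to
the body;
\item $[c_a\cup\{\delta\},t_a]$ for $\delta\in D_{a,1}\cup D_{a,2}\cup D_{a,3}$;
\item $[u,u]$ for every nonempty $u$ that lies in no interval of kinds 1 and~2.
\end{enumerate}

Consider a test $(P,X)$. If it has a nonempty unfounded set without $w$, then it
has one within a single pair $\{v_0(x),v_1(x)\}$ or a single block, which is
easy to check. Assume that there is none and that $w$ is open. It remains to
decide whether some unfounded set $U$ contains $w$.

The atoms of a pair occur elsewhere only in bodies, so that we may take $U$ to
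be maximal on each pair. If both atoms are open, their disjunctive rule is in
$P$, by our assumption, and $U$ contains exactly one of them, chosen freely.
Otherwise, the part of $U$ in the pair is fixed.

Now consider a block. The set $u$ of its atoms outside $X\setminus U$ ranges
over an interval $J=[z,z']$, where $z$ consists of the atoms outside $X$ and
$z'$ of the atoms that are not facts. If its rule with head $w$ is not in $P$,
then $u=z$ imposes no condition. Otherwise, $0\notin z$, and we need $0\in u$.
By our assumption, each member of $J\setminus\{z\}$ lies in the interval of a
rule of $P$. Call $u\in J$ \emph{available} if $0\in u$ and $u$ violates no rule
of $P$ of kinds 2 and~3. An available set lies in some $C_{a,k}$ whose rule is
in $P$, and it can be used iff $v_{a_k}(x_k)\in U$ for all such $k$.

{\sl Case 1: $J$ meets at most one $N_a$.}
Suppose that $u\in C_{a,k}$ and $u'\in C_{a,k'}$ are available and differ from
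$c_a$, where $k\ne k'$. Then $u\cup u'$ lies only in intervals of kind~2, each
containing $u$ or $u'$, which is impossible. So all available sets other than
$c_a$ lie in a single $C_{a,k}$. If there are such sets, the block requires
exactly that $v_{a_k}(x_k)\in U$. Otherwise, it requires a conjunction of such
conditions, or it cannot be satisfied.

{\sl Case 2: $J$ meets at least two $N_a$.}
Let $J$ meet $N_a$ and $N_{a'}$, and choose $g$ with $g(a)=0$ and $g(a')=1$. Then
$(g,a,k)\in s_{a'}\subseteq z'$ for all $k$. No $u\in C_{a,k}\setminus\{c_a\}$
is available, as otherwise $u\cup\{(g,a,4)\}$ would be a member of
$J\setminus\{z\}$ that lies only in intervals of kind~2 containing $u$. If
$c_a\in J$, then $c_a$ is available. In that case, for each $k\le3$, the set
$s_a\cup\{(g,a,k)\}\in J\setminus\{z\}$ lies only in $C_{a,k}$, so that the rule
of $C_{a,k}$ is in $P$. Hence the block requires that
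\[
v_{a_1}(x_1),\,v_{a_2}(x_2),\,v_{a_3}(x_3)\in U\quad
\text{for some $a\in E_b$ with $c_a\in J$.}
\]
The condition $c_a\in J$ is a system of affine equations in $a$.

Introduce an unknown for each pair with a free choice. For each occurrence of
another pair, introduce a new unknown that ranges over the values $\varepsilon$
with $v_\varepsilon(x)\in U$. All requirements are then linear equations, which
Gaussian elimination solves.

Finally, given a system of equations, take all rules for its variables and for
the blocks of its equations, and let $X$ contain all their atoms. Every nonempty
unfounded set contains $w$, and each block falls under Case~2 with
$J=[\emptyset,I_b]$. The requirements are therefore the given equations.
\end{proof}

\section{Conclusion}\label{sec:concl}

For function-free programs with variables, and with facts allowed over every
predicate, the heads and positive bodies either guarantee a polynomial-time
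stability check or admit a $\Sig$-complete encoding. The dividing line is the
existence of a hard frame, which is decidable. Unless ${\sf P}={\sf NP}$, the
algorithm of Section~\ref{sec:alg} is correct for every tractable skeleton. In
particular, it then covers all skeletons whose ground instances form HCF, HEF,
dual-normal, or body-cycle-free programs. Minimal unfounded sets remain central
on the other side of the line, where they provide the links from which
saturation is built.

Our algorithms are not practical as they stand. The degree of the polynomial
depends on the skeleton, the free algebras are very large, and we have given no
complexity bound for recognizing hard skeletons. Determining this complexity is
an open problem. It would also be useful to characterize the skeletons for
which local propagation alone checks stability, and to learn whether the
dichotomy persists with aggregates, or when facts are allowed only for some
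predicates.

\end{document}
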